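\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\D}{\mathrm D}
\newcommand{\IW}{\mathcal I_{\mathrm W}}
\newcommand{\IS}{\mathcal I_{\mathrm S}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Loj}{\L{}ojasiewicz}

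\title{Spherical Hellinger--Kantorovich Gradient Flows:\\
\Loj{} Constants, Diffuse Interfaces and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi$ be a probability measure with a locally bounded potential on a connected open subset of $\R^d$. We study the optimal constant $c(\alpha,\beta)$ in the global \Loj{} inequality for the power entropy of order $q$ along the spherical Hellinger--Kantorovich flow of the power entropy of order $p$. Here $\alpha$ and $\beta$ weigh transport and birth--death. For all $p,q>0$ with $p+q>1$ we determine $c(\alpha,\beta)$, up to factors depending only on $p$ and $q$, as the least normalized energy of a diffuse interface. It follows that $\alpha w\le c(\alpha,\beta)\lesssim\alpha w+\sqrt{\alpha\beta w}$, where $w$ is the constant of pure transport. In particular, for the KL divergence ($p=q=1$) the inequality is equivalent to the logarithmic Sobolev inequality. For $p\ge1$ and $p+q\ge2$ we identify the exact limit of $c/\sqrt{\alpha\beta}$ as $\beta/\alpha\to\infty$ as an isoperimetric constant. In that range, KL excepted, every smooth log-concave target attains the square-root gain. For KL, the ratio $c/\alpha$ increases with $\beta$ from the tight to the defective log-Sobolev constant; the gain is zero for Gaussians and tends to zero under tensorization.
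\end{abstract}

\noindent\textbf{MSC (2020) Subject Classifications.} Primary: 49Q22, 26D10. Secondary: 49Q20, 35Q84.

\section{Introduction}

In the view of gradient flows that goes back to \citet{JKO} and \citet{Otto}, a rate of convergence belongs to a pair: an entropy, and a geometry in which that entropy is dissipated. The logarithmic Sobolev inequality (LSI) is the model case. If the geometry combines two mechanisms, the dissipation is a sum, and one may hope that the sum controls the entropy where neither summand does. We decide whether this happens for power entropies in the spherical Hellinger--Kantorovich (SHK) geometry, and we measure by how much the sum can outperform its summands.

\paragraph{Sampling by transport and birth--death.}
Let $\pi=e^{-V}\dd x$ be a target probability measure. For $p>0$ let $\varphi_p$ be the convex function with $\varphi_p(1)=0$ and
\[
\varphi_p'(s)=\frac{s^{p-1}-1}{p-1}\quad(p\ne1),\qquad \varphi_1'(s)=\log s .
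\]
For a probability measure $\rho=r\pi$ put $\D_p(r)=\int\varphi_p(r)\dd\pi$. Thus $\D_1$ is the KL divergence and $2\D_2$ is the $\chi^2$-divergence. The SHK gradient flow of $\D_p$, also called the Wasserstein--Fisher--Rao flow, is
\begin{equation}\label{eq:flow}
\partial_t\rho=\alpha\operatorname{div}\big(\rho\nabla\varphi_p'(r)\big)-\beta\rho\Big(\varphi_p'(r)-\int\varphi_p'(r)\dd\rho\Big),
\end{equation}
with no-flux boundary conditions. For $p=1$ it is the birth--death Langevin dynamics of \citet{LLN}.

\paragraph{Polyak--\Loj{} inequalities.}
We allow convergence to be measured by a second entropy $\D_q$. Along \eqref{eq:flow} one computes $-\frac{\mathrm d}{\mathrm dt}\D_q(r)=\alpha\IW(r)+\beta\IS(r)$, where
\[
\IW(r)=\int r^{p+q-3}|\nabla r|^2\dd\pi,\qquad \IS(r)=\Cov_\rho\big(\varphi_p'(r),\varphi_q'(r)\big).
\]
Our subject is the largest constant $c=c(\alpha,\beta)$ such that
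\begin{equation}\label{eq:L}
\alpha\IW(r)+\beta\IS(r)\ge c\,\D_q(r)\quad\text{for all probability densities }r. \tag{\L-SHK}
\end{equation}
We write $w=c(1,0)$ for the constant of pure transport. For $p=q=1$, $w$ is the LSI constant. Along any solution for which the above computation is valid, \eqref{eq:L} gives $\D_q(r_t)\le e^{-ct}\D_q(r_0)$, with no waiting time and no prefactor. Our theorems concern the inequality itself and do not use well-posedness of \eqref{eq:flow}.

\citet{MZ} asked for precise conditions that play the role of the LSI and of the Bakry--\'Emery theorem in this geometry. For $q=p$ they proved that the birth--death term alone controls the entropy exactly when $p\le\frac12$, and they bounded $c$ from below by the larger of the two pure constants. For $p>\frac12$ that bound is $\alpha w$, which does not involve $\beta$. They also studied Lyapunov functionals with $q\ne p$ for the pure Hellinger flow. Among positive exponents, their criterion covers exactly the range $p+q\le1$. This leaves the following question.
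\begin{quote}
Let $p+q>1$. Which targets satisfy \eqref{eq:L}, and how does the optimal constant depend on $\pi$, $\alpha$ and $\beta$?
\end{quote}

\paragraph{Overview of the main results.}
Let $p,q>0$ with $p+q>1$, and put $\nu=\min\{1,p,p+q-1\}$. Define
\begin{equation}\label{eq:omega}
\omega(v)=\begin{cases}v^p\big(1+p\log(1/v)\big)&\text{if $q=1$ and $p\le1$},\\ v^\nu&\text{otherwise}.\end{cases}
\end{equation}
Theorem~\ref{thm:main} states that, for every locally bounded potential on every connected open set,
\[
c(\alpha,\beta)\asymp\inf_f\frac{\alpha\int|\nabla f|^2\dd\pi+\beta\,\pi(0<f<1)}{\omega\big(\min\{\pi(f=0),\pi(f=1)\}\big)} .
\]
The infimum runs over Lipschitz functions $0\le f\le1$ whose layer $\{0<f<1\}$ has no more mass than either phase $\{f=0\}$, $\{f=1\}$. The implied constants depend only on $p$ and $q$. In particular they are independent of the dimension. We then obtain the following picture.
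\begin{itemize}
\item \emph{A square-root law} (Theorem~\ref{thm:sqrt}). One always has $\alpha w\le c\lesssim\alpha w+\sqrt{\alpha\beta w}$. So \eqref{eq:L} holds with $c>0$ only if it already holds without birth--death. Table~\ref{tab} lists the resulting conditions.
\item \emph{A Bakry--\'Emery type theorem} (Theorem~\ref{thm:iso}). For smooth convex potentials, $c$ is given up to constants by an explicit isoperimetric formula. If $\omega(v)=v$, then $c\asymp\alpha\lambda+\sqrt{\alpha\beta\lambda}$, where $\lambda$ is the spectral gap. This includes the $\chi^2$-divergence along birth--death Langevin dynamics.
\item \emph{Strong reaction} (Theorem~\ref{thm:sharp}). If $\nu=1$, we compute $\lim_{\beta/\alpha\to\infty}c/\sqrt{\alpha\beta}$ exactly, for every target.
\item \emph{The case $p=q=1$} (Theorem~\ref{thm:KL}). The supremum of $c/\alpha$ over $\beta$ is the best constant in a defective LSI. For Gaussian targets $c=\alpha w$ for all $\beta$. For $\pi^{\otimes n}$ and fixed $\alpha,\beta$, the constant tends to $\alpha w$ as $n\to\infty$.
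\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Exponents $p,q>0$ & On the diagonal $q=p$ & $c(\alpha,\beta)>0$ if and only if\\
\hline\hline
$p+q\le1$ & $p\le\frac12$ & (no condition)\\
$p+q>1$, $\nu<1$, $q\ne1$ & $\frac12<p<1$ & Sobolev inequality in $L^{2/\nu}(\pi)$\\
$p<1$, $q=1$ & & $w>0$\\
$p=q=1$ & $p=1$ & logarithmic Sobolev inequality\\
$\nu=1$, $(p,q)\ne(1,1)$ & $p>1$ & Poincar\'e inequality\\
\hline
\end{tabular}
\caption{Targets satisfying \eqref{eq:L} for $\alpha,\beta>0$; see Theorem~\ref{thm:sqrt}, Corollary~\ref{cor:ident} and Proposition~\ref{prop:small}.}\label{tab}
\end{table}

The main idea is that, once the mass of $r$ is suitably rescaled, the SHK dissipation becomes a phase-transition energy with wells at $0$ and $1$. The well at $0$ is present precisely when $p+q>1$. A density then either has a large birth--death dissipation, or it splits into two phases separated by a thin layer.

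\paragraph{Other related works.}
Besides \citet{MZ}, the closest results are those of \citet{KV19}. They proved an inequality of the form \eqref{eq:L} for general driving entropies on smooth bounded domains, over uniformly integrable families of densities and with a constant depending on the family. \citet{KV20} treat positive measures and allow a second entropy. Both papers estimate a transition layer by the coarea formula and isoperimetry, as we do in Section~\ref{sec:iso}. The pure birth--death inequality was characterized by \citet{CCHHW}. \citet{LLN} and \citet{LSW} obtained target-independent rates under lower bounds on the initial density ratio. \citet{CP} proved an additive rate in symmetrized KL for a class of strongly log-concave targets and data. Our upper bounds are consistent with these results, because \eqref{eq:L} demands the same instantaneous rate from every density. We know of no earlier two-sided estimate of $c(\alpha,\beta)$ for general targets with $\alpha,\beta>0$.

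For $\beta=0$ our criterion is a variant of Maz'ya's capacity criterion, and we use his truncation method; see \citet{Mazya}, \citet{BR} and \citet{DGGW}. The interface energy is the functional of \citet{AC}. The sharp-interface limit uses the Modica--Mortola argument \citep{Modica}, and the curvature bound enters through Ledoux's proof of Buser's inequality \citep{Ledoux}. A square-root law of similar form, with a different mechanism, is known for non-reversible lifts of diffusions \citep{EL}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} rewrites \eqref{eq:L} as a double-well problem. Section~\ref{sec:main} proves the main theorem and the square-root law. Section~\ref{sec:iso} relates $c$ to isoperimetry, and Section~\ref{sec:KL} is devoted to the KL divergence. Section~\ref{sec:rest} treats $p+q\le1$ and positive measures. Elementary estimates are proved in the appendix.

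\paragraph{Notation.}
Throughout, $\Omega\subset\R^d$ is open and connected, $V$ is locally bounded on $\Omega$, $\pi(\Omega)=1$, $\alpha>0$ and $\beta\ge0$. Distances are path distances in $\Omega$, and $\Lip=W^{1,\infty}(\Omega)$. The densities admitted in \eqref{eq:L} are those of
\[
\cR=\Big\{r\in\Lip:\ \inf r>0,\ \int r\dd\pi=1\Big\}.
\]
Norms are taken with respect to $\pi$, and $g^*$ is the nonincreasing rearrangement of $g$ on $(0,1)$. We write $[x]=\min\{x_+,1\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $p$ and $q$.

\section{Preliminaries}\label{sec:prelim}

Except in Proposition~\ref{prop:small}, we assume $p,q>0$ and $\gamma:=p+q-1>0$.

\subsection{The gauge and the double-well potential}

Put $\Theta(v)=\omega(v)/v$. On $(0,1]$ the function $\omega$ is nondecreasing, with $\omega(1)=1$ and $\omega(v)\ge v^\nu\ge v$. The function $\Theta$ is nonincreasing and integrable. Moreover,
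\begin{equation}\label{eq:geom}
\omega(v/2)\le\theta\,\omega(v),\qquad\theta:=2^{-\nu}(1+\nu\log2)<1 .
\end{equation}
For $s>0$ and $0<z\le1$ define
\[
U(s)=s\,\varphi_p'(s)\varphi_q'(s),\qquad
\chi(z)=\frac{z^\gamma}{q}\varphi_q'(1/z)=\begin{cases}\dfrac{z^p-z^\gamma}{q(q-1)},&q\ne1,\\[2mm] z^p\log(1/z),&q=1.\end{cases}
\]
Both functions extend continuously by $0$ at the origin, since $p,q,\gamma>0$. The potential $U$ is nonnegative and vanishes exactly at $0$ and $1$. The formula for $\chi$ shows that
\begin{equation}\label{eq:chi}
\chi(z)\lesssim\omega(\min\{z,1-z\})\quad(0<z<1),\qquad \omega(u)\lesssim u+\chi(u)\quad(0<u\le\tfrac23).
\end{equation}

\begin{lemma}[Pointwise estimates]\label{lem:point}
Let $s\ge0$ and $0<\eta<\frac12$. With $C_\eta$ depending on $p,q,\eta$:
\begin{enumerate}
\item[(a)] $\dist(s^{\gamma/2},\{0,1\})^2\lesssim U(s)$;
\item[(b)] $|s-s\varphi_q'(s)-\mathbf 1_{\{s>t\}}|\le C_\eta U(s)$ for $\eta\le t\le1-\eta$;
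\item[(c)] $\varphi_q(s)\lesssim\Theta(u)(s^{\gamma/2}-1)^2$ if $0<u\le1$ and $s\le1/u$;
\item[(d)] $s\le C_\eta U(s)$ if $|s-1|\ge\eta$, and $\varphi_q(s)\le C_\eta U(s)$ if $s\ge\eta$.
\end{enumerate}
\end{lemma}

\subsection{A shape--mass form of the inequality}

For a density $s$ of arbitrary mass, set
\[
\IW(s)=\frac4{\gamma^2}\int|\nabla s^{\gamma/2}|^2\dd\pi,\qquad \cU(s)=\int U(s)\dd\pi,\qquad \cG(s)=\alpha\IW(s)+\beta\,\cU(s).
\]
Then $\cG$ is the dissipation of $\D_q$ along the Hellinger--Kantorovich (HK) flow of $\D_p$ on positive measures. \citet{MZ} split solutions of that flow into a shape and a mass. We use a static counterpart, attaching to each shape the mass that is momentarily stationary for the HK flow of $\D_q$.

\begin{lemma}[Balanced mass]\label{lem:bal}
For $r\in\cR$ with $r\not\equiv1$ there is $z\in(0,1)$ such that $s=zr$ satisfies $\int s\varphi_q'(s)\dd\pi=0$ and
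\begin{equation}\label{eq:scale}
z^\gamma\D_q(r)=\chi(z),\qquad z^\gamma\IW(r)=\IW(s),\qquad z^\gamma\IS(r)=\cU(s).
\end{equation}
Moreover,
\begin{equation}\label{eq:level}
|\pi(s>t)-z|\le C_\eta\,\cU(s)\qquad\text{for }\eta\le t\le1-\eta .
\end{equation}
\end{lemma}

\begin{proof}
The number $\int r\varphi_q'(r)\dd\pi=q\D_q(r)>0$ is an average of values of $\varphi_q'$. Hence it equals $\varphi_q'(1/z)$ for some $z\in(0,1)$, which is the first identity in \eqref{eq:scale}. The second follows by homogeneity. For every exponent $a$,
\begin{equation}\label{eq:hom}
\varphi_a'(s/z)-\varphi_a'(1/z)=z^{1-a}\varphi_a'(s).
\end{equation}
For $a=q$ the left side has $\rho$-mean zero, so $\int s\varphi_q'(s)\dd\pi=0$. For the same reason, $\IS(r)$ is the $\rho$-integral of the product of \eqref{eq:hom} for $a=p$ and for $a=q$. This integral is $z^{-\gamma}\cU(s)$. Integrating Lemma~\ref{lem:point}(b) gives \eqref{eq:level}.
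\end{proof}

We call such an $s$ \emph{balanced}, with mass $z$. Thus $\IS\ge0$, and \eqref{eq:L} says that
\[
\cG(s)\ge c\,\chi(z)\qquad\text{for all balanced }s .
\]
For upper bounds it is convenient to admit test functions that are not balanced.

\begin{lemma}[Test functions]\label{lem:test}
Let $f\in\Lip$ with $0\le f\le1$, and suppose that $s=f^{2/\gamma}$ has mass $z=\int s\dd\pi>0$. Then $c\,z^\gamma\D_q(s/z)\le\cG(s)$.
\end{lemma}

\begin{proof}
Suppose first that $\inf f>0$, so that $r=s/z\in\cR$. Both $\varphi_p'(s)$ and $\varphi_q'(s)$ are nonpositive. Their $\rho$-covariance is therefore at most the $\rho$-mean of their product. By \eqref{eq:hom}, $z^\gamma\IS(r)\le\cU(s)$, and the claim follows from \eqref{eq:L}. In general, replace $f$ by $\varepsilon+(1-\varepsilon)f$ and let $\varepsilon\to0$, using that $U$ and $\varphi_q$ are continuous on $[0,\infty)$.
\end{proof}

\section{\Loj{} constants and diffuse interfaces}\label{sec:main}

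\begin{definition}[Interface]
For $f\in\Lip$ with $0\le f\le1$, put
\[
v(f)=\min\{\pi(f=0),\pi(f=1)\},\quad \tau(f)=\pi(0<f<1),\quad \cE(f)=\alpha\int|\nabla f|^2\dd\pi+\beta\tau(f).
\]
We call $f$ an \emph{interface} if $v(f)>0$ and $\tau(f)\le v(f)$. The \emph{interface constant} is
\[
B=B(\alpha,\beta)=\inf\big\{\cE(f)/\omega(v(f)):\ f\text{ is an interface}\big\}.
\]
\end{definition}

A steep function of one coordinate is an interface, so $B<\infty$.

\begin{theorem}[Characterization of the SHK \Loj{} constant]\label{thm:main}
Let $p,q>0$ and $p+q>1$. There is $C=C(p,q)$ such that, for all $d$, $\Omega$, $\pi$ as above and all $\alpha>0$, $\beta\ge0$,
\[
C^{-1}B(\alpha,\beta)\le c(\alpha,\beta)\le C\,B(\alpha,\beta).
\]
\end{theorem}

The proof needs two estimates. The first is \eqref{eq:L} with $\IS$ replaced by a variance under $\pi$. The second produces an interface when $\IS$ is much smaller than that variance.

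\subsection{A defective inequality}

For $h\ge0$ let $N(h)=\int_0^1h^*(u)^2\Theta(u)\dd u$. Then
\begin{equation}\label{eq:lorentz}
\|h\|_2^2\le\|h\|_{2/\nu}^2\le N(h).
\end{equation}
Indeed, monotonicity gives $h^*(u)^2u^\nu\le N(h)$. Hence
$\int_0^1(h^*)^{2/\nu}\dd u\le N(h)^{1/\nu-1}\int_0^1(h^*)^2u^{\nu-1}\dd u\le N(h)^{1/\nu}$.

\begin{lemma}[Truncation]\label{lem:hardy}
If $h\in\Lip$, $h\ge0$ and $\pi(h>0)\le\frac12$, then
\[
B\,N(h)\lesssim\alpha\int|\nabla h|^2\dd\pi+\beta\int h^2\dd\pi .
\]
\end{lemma}

\begin{proof}
For $k\ge1$ let $u_k=2^{-k}$, $t_k=\inf\{t\ge0:\pi(h>t)\le u_k\}$ and $\delta_k=t_{k+1}-t_k$. Then $t_1=0$ and $\pi(h>t_k)\le u_k\le\pi(h\ge t_k)$. If $\delta_k>0$, put $f_k=[(h-t_k)/\delta_k]$. We have $\pi(f_k>0)\le u_k\le\frac12$ and $\pi(f_k=1)\ge u_{k+1}$. Thus $\tau(f_k)\le u_{k+1}\le v(f_k)$, so $f_k$ is an interface, and $\tau(f_k)\le\int f_k^2\dd\pi$. It follows that
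\[
B\,\omega(u_{k+1})\delta_k^2\le\alpha\int_{\{t_k<h<t_{k+1}\}}|\nabla h|^2\dd\pi+\beta\int(\delta_kf_k)^2\dd\pi .
\]
Put $y_k=\omega(u_{k+1})^{1/2}\delta_k$. Since $\sum_k\delta_kf_k\le h$, summation gives
\[
B\sum_ky_k^2\le\alpha\int|\nabla h|^2\dd\pi+\beta\int h^2\dd\pi .
\]
The sequence $x_k=\omega(u_{k+1})^{1/2}t_{k+1}$ is square summable, because $h$ is bounded. It satisfies $x_0=0$ and $x_k\le\sqrt\theta\,x_{k-1}+y_k$ by \eqref{eq:geom}. Therefore $\|x\|_{\ell^2}\le(1-\sqrt\theta)^{-1}\|y\|_{\ell^2}$. Finally $h^*=0$ on $(\frac12,1)$, while $h^*\le t_{k+1}$ and $\Theta\le\Theta(u_{k+1})$ on $(u_{k+1},u_k)$. Hence $N(h)\le\sum_kx_k^2$.
\end{proof}

\begin{proposition}[Defective \Loj{} inequality]\label{prop:def}
For all $r\in\cR$,
\[
B\,\D_q(r)\lesssim\alpha\IW(r)+\beta\Var_\pi(r^{\gamma/2}).
\]
\end{proposition}

\begin{proof}
Let $g=r^{\gamma/2}$, let $M$ be a median of $g$, and put $Q=N((g-M)_+)+N((g-M)_-)$. Since $\|g-M\|_2^2\le2\Var_\pi(g)$, Lemma~\ref{lem:hardy} gives $BQ\lesssim\alpha\IW(r)+\beta\Var_\pi(g)$. It remains to prove $\D_q(r)\lesssim Q$.

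Markov's inequality gives $r^*(u)\le1/u$. By Lemma~\ref{lem:point}(c) and the integrability of $\Theta$,
\[
\D_q(r)\lesssim\int_0^1(g^*-1)^2\Theta\dd u\lesssim\int_0^1(g^*-M)^2\Theta\dd u+(M-1)^2 .
\]
The last integral is at most $2Q$, because $g^*\ge M$ on $(0,\frac12)$ and $\Theta\le2$ on $[\frac12,1]$.

We now bound $|M-1|$. If $M\le1$, then $\nu\le\gamma$ and \eqref{eq:lorentz} give
\[
1=\|g\|_{2/\gamma}\le\|g\|_{2/\nu}\le M+\|(g-M)_+\|_{2/\nu}\le M+\sqrt Q .
\]
If $M>1$, then $M\le2^{\gamma/2}$ by Markov's inequality, and so
\[
M-1\lesssim M^{2/\gamma}-1=\int(M^{2/\gamma}-g^{2/\gamma})\dd\pi\lesssim\int(M-g)_+\dd\pi\le\sqrt Q .\qedhere
\]
\end{proof}

\subsection{Phase separation and proof of the characterization}

\begin{lemma}[Rounding]\label{lem:round}
Let $s\in\Lip$ with $\inf s>0$, and put $f=[3s^{\gamma/2}-1]$. Then
\[
\tau(f)+\|s^{\gamma/2}-f\|_2^2\lesssim\cU(s),\qquad\int|\nabla f|^2\dd\pi\lesssim\IW(s),\qquad\cE(f)\lesssim\cG(s).
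\]
If $s$ is balanced with mass $z$, then also $|\pi(f=0)-(1-z)|\lesssim\cU(s)$.
\end{lemma}

\begin{proof}
Let $\Delta=\dist(s^{\gamma/2},\{0,1\})$. Then $|s^{\gamma/2}-f|\le\Delta$ everywhere and $\Delta\ge\frac13$ on $\{0<f<1\}$. So the first bound follows from Lemma~\ref{lem:point}(a). The second is the chain rule, and the third combines the first two. The last assertion is \eqref{eq:level} with $t=3^{-2/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $f$ be an interface. Replacing $f$ by $1-f$ if necessary, assume that $v:=v(f)=\pi(f=1)$. Then $u:=\pi(f>0)$ satisfies $v\le u\le\min\{2v,\frac23\}$. We apply Lemma~\ref{lem:test} to $f$ and to $1-f$. In both cases $\cG(s)\lesssim\cE(f)$, since $U$ is bounded on $[0,1]$ and vanishes at its endpoints.

For $f$, the mass is $z\ge u/2$. Jensen's inequality on $\{f>0\}$ gives
\begin{equation}\label{eq:jensen}
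\D_q(s/z)\ge u\varphi_q(1/u)+(1-u)\varphi_q(0)=u^{-\gamma}\chi(u).
\end{equation}
Hence $c\,\chi(u)\lesssim\cE(f)$. For $1-f$, the mass is at least $\frac13$ and the entropy is at least $\varphi_q(0)v=v/q$. Hence $c\,u\lesssim\cE(f)$. By \eqref{eq:chi}, $c\,\omega(v)\le c\,\omega(u)\lesssim\cE(f)$. This proves $c\lesssim B$.

\emph{Lower bound.} Let $r\in\cR$, $r\not\equiv1$, and let $\varepsilon=\varepsilon(p,q)>0$ be a constant chosen below. If $\IS(r)\ge\varepsilon\Var_\pi(r^{\gamma/2})$, then Proposition~\ref{prop:def} gives $B\,\D_q(r)\lesssim\alpha\IW(r)+\beta\IS(r)$.

Otherwise let $s=zr$ be balanced. By \eqref{eq:scale}, $\cU(s)<\varepsilon\Var_\pi(s^{\gamma/2})$. Let $f$ be as in Lemma~\ref{lem:round}, and put $v=v(f)$. Comparing $f$ with the constants $0$ and $1$ shows that $\Var_\pi(f)\le v+\tau(f)$. Thus
\[
\cU(s)<\varepsilon\Var_\pi(s^{\gamma/2})\le\varepsilon\big(2v+C\,\cU(s)\big).
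\]
For small $\varepsilon$ this gives $\cU(s)<4\varepsilon v$, and then $\tau(f)\le C\,\cU(s)\le v$. In particular $v>0$, and $f$ is an interface. By the last assertion of Lemma~\ref{lem:round},
\[
\min\{z,1-z\}\le v+\tau(f)+C\,\cU(s)\lesssim v .
\]
Now \eqref{eq:chi} and the monotonicity of $\omega$ and $\Theta$ give $\chi(z)\lesssim\omega(v)$. Therefore
\[
B\chi(z)\lesssim B\omega(v)\le\cE(f)\lesssim\cG(s).
\]
By \eqref{eq:scale}, this is again $B\,\D_q(r)\lesssim\alpha\IW(r)+\beta\IS(r)$.
\end{proof}

\subsection{The square-root law}

\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $p,q>0$ and $p+q>1$. For every target,
\[
\alpha w\le c(\alpha,\beta)\lesssim\alpha w+\sqrt{\alpha\beta w}.
\]
In particular, $c(\alpha,\beta)>0$ if and only if $w>0$.
\end{theorem}

\begin{proof}
The lower bound holds because $\IS\ge0$. For the upper bound let $\kappa>B(1,0)$, and choose an interface $f$ with $\int|\nabla f|^2\dd\pi\le\kappa\,\omega(v)$, where $v=v(f)$. Slice it into the functions $f_j=[nf-j]$, $0\le j<n$. Their layers are disjoint subsets of the layer of $f$, and $v(f_j)\ge v$. So each $f_j$ is an interface, and
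\[
nB(\alpha,\beta)\,\omega(v)\le\sum_j\cE(f_j)\le\alpha n^2\kappa\,\omega(v)+\beta v .
\]
Since $v\le\omega(v)$, we get $B(\alpha,\beta)\le\alpha\kappa n+\beta/n$. The choice $n=\lfloor\sqrt{\beta/(\alpha\kappa)}\rfloor+1$ gives $B(\alpha,\beta)\le\alpha\kappa+2\sqrt{\alpha\beta\kappa}$. Let $\kappa\downarrow B(1,0)$ and apply Theorem~\ref{thm:main} at $(\alpha,\beta)$ and at $(1,0)$.
\end{proof}

The constant $w$ is comparable to a classical one. Let
\[
S_\nu=\inf_{g\in\Lip,\ g\text{ nonconstant}}\frac{\int|\nabla g|^2\dd\pi}{\|g-\int g\dd\pi\|_{2/\nu}^2},
\]
so that $\lambda:=S_1$ is the spectral gap.

\begin{corollary}[Necessary and sufficient conditions]\label{cor:ident}
If $\omega(v)=v^\nu$, then $w\asymp S_\nu$. If $\nu<1$ and $\Omega$ is unbounded, then $c(\alpha,\beta)=0$ for every target on $\Omega$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:hardy} with $(\alpha,\beta)=(1,0)$ to $(g-M)_\pm$, where $M$ is a median of $g$, and use \eqref{eq:lorentz}. This gives $S_\nu\gtrsim B(1,0)\asymp w$ for either gauge in \eqref{eq:omega}. Conversely, if $0\le f\le1$, then $\|f-a\|_{2/\nu}^2\ge v(f)^\nu/4$ for every constant $a$. So $S_\nu\le4B(1,0)$ when $\omega(v)=v^\nu$.

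Now let $\nu<1$ and $c>0$, so that $S_\nu>0$. Put $T(R)=\pi(|x|>R)$. Testing with $[(|x|-R)/\delta]$ gives $S_\nu T(R+\delta)^\nu\le4\delta^{-2}T(R)$ for all $\delta>0$, whenever $T(R)\le\frac12$. Since $1/\nu>1$, Stampacchia's iteration lemma shows that $T$ vanishes for large $R$. Hence $\Omega$ is bounded.
\end{proof}

\begin{example}[Energy barriers]
For metastable targets the gain is far smaller than a square root. Let $\Omega$ be bounded, $V_0\in\Lip$ and $\pi_\varepsilon\propto e^{-V_0/\varepsilon}$. Suppose that $x_1,x_2$ lie in different components of $\{V_0<L\}$, and put $b=L-\max_iV_0(x_i)$. For $0<\delta<b/2$ let $f=[(L-V_0)/\delta]$ on the component of $x_1$, and $f=0$ elsewhere. The layer of $f$ lies in $\{V_0>L-\delta\}$, and its phases contain neighbourhoods of $x_1$ and $x_2$. Hence $\tau(f)/v(f)=O(e^{-(b-2\delta)/\varepsilon})$, and $f$ is an interface for small $\varepsilon$. Theorem~\ref{thm:main} gives $c\lesssim(\alpha\|\nabla f\|_\infty^2+\beta)\tau(f)/v(f)$. Consequently
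\[
\limsup_{\varepsilon\to0}\varepsilon\log c(\alpha,\beta_\varepsilon)\le-b\qquad\text{whenever }\varepsilon\log(1+\beta_\varepsilon)\to0 .
\]
The full barrier height thus persists in the global \Loj{} constant.
\end{example}

\section{Isoperimetry and acceleration}\label{sec:iso}

For a Borel set $A\subset\Omega$, the Minkowski content is $\pi^+(A)=\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\pi(\{\dist(\cdot,A)<\varepsilon\}\setminus A)$. We use the coarea inequality \citep{BH},
\begin{equation}\label{eq:coarea}
\int|\nabla f|\dd\pi\ge\int_\R\pi^+(f>t)\dd t,\qquad f\in\Lip .
\end{equation}
All infima over $A$ below run over sets with $0<\pi(A)<1$ and $\pi^+(A)<\infty$. Put $v_A=\min\{\pi(A),1-\pi(A)\}$ and $J_A=\pi^+(A)/v_A$. Then $h_\pi=\inf_AJ_A$ is Cheeger's constant. Define
\[
H(\alpha,\beta)=\inf_A\frac{\alpha J_A^2+\sqrt{\alpha\beta}\,J_A}{\Theta(v_A)} .
\]

\subsection{A Bakry--\'Emery type theorem}

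For $K\ge0$ we say that $\mathrm{BE}(-K)$ holds if $\Omega$ is $\R^d$ or a smooth bounded convex domain, $V$ is smooth on $\overline\Omega$, and $\nabla^2V\ge-K\,\mathrm{Id}$. Let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$, with Neumann boundary conditions. Under $\mathrm{BE}(-K)$, for $t>0$ with $2Kt\le1$,
\begin{equation}\label{eq:ledoux}
\|\nabla P_tg\|_\infty\le t^{-1/2}\|g\|_\infty\quad(g\in L^\infty),\qquad\|g-P_tg\|_1\le2\sqrt t\,\|\nabla g\|_1\quad(g\in\Lip).
\end{equation}
See \citet[Section~5]{Ledoux}, and \citet[Chapter~3]{Wang} for the gradient estimate with a convex boundary. The second bound follows from the first by duality.

\begin{theorem}[Isoperimetric formula]\label{thm:iso}
Let $p,q>0$ and $p+q>1$. Every target satisfies $c(\alpha,\beta)\gtrsim H(\alpha,\beta)$. Under $\mathrm{BE}(-K)$ one also has $c(\alpha,\beta)\lesssim H(\alpha,\beta+\alpha K)$, so that $c\asymp H$ for $\beta\ge\alpha K$.

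In particular, let $p\ge1$, $p+q\ge2$ and $(p,q)\ne(1,1)$. Then $c(\alpha,\beta)\gtrsim\alpha\lambda+\sqrt{\alpha\beta}\,h_\pi$ for every target, and
\[
c(\alpha,\beta)\asymp\alpha\lambda+\sqrt{\alpha\beta\lambda}\qquad\text{under }\mathrm{BE}(0).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may estimate $B$ in place of $c$. Let $f$ be an interface, and write $v=v(f)$, $\tau=\tau(f)$ and $P=\|\nabla f\|_1$. By \eqref{eq:coarea}, some set $A=\{f>t\}$ with $0<t<1$ has $\pi^+(A)\le P$. Since $v\le v_A\le2v$, we have $J_A\le P/v$ and $\omega(v)\le2v\,\Theta(v_A)$. The gradient of $f$ vanishes almost everywhere outside the layer, so the Cauchy--Schwarz inequality gives
\[
\cE(f)\ge\frac{\alpha P^2}\tau+\beta\tau\ge\max\Big\{\frac{\alpha P^2}v,\,2\sqrt{\alpha\beta}\,P\Big\}\ge\frac v2\big(\alpha J_A^2+\sqrt{\alpha\beta}\,J_A\big).
\]
Thus $B\ge H/4$.

Now assume $\mathrm{BE}(-K)$. Fix $A$ and $J>J_A$, define $t$ by $t^{-1/2}=12J+\sqrt{\beta/\alpha}+\sqrt{2K}$, and put $g=P_t\mathbf 1_A\in\Lip$. Apply \eqref{eq:ledoux} to $(1-\dist(\cdot,A)/\varepsilon)_+$ and let $\varepsilon\to0$ along a sequence realizing $\pi^+(A)$. This gives
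\[
e:=\|g-\mathbf 1_A\|_1\le2\sqrt t\,Jv_A\le v_A/6 .
\]
The spectral theorem and the inequality $x\exp(-2tx)\le(1-\exp(-tx))/t$ for $x\ge0$ yield
\[
\int|\nabla g|^2\dd\pi\le\frac1t\int\mathbf 1_A(\mathbf 1_A-g)\dd\pi\le\frac et .
\]
The function $f=[3g-1]$ equals $\mathbf 1_A$ outside $\{|g-\mathbf 1_A|>\frac13\}$, a set of measure at most $3e\le v_A/2$. Hence $f$ is an interface with $v(f)\ge v_A/2$, and
\[
\tfrac12B\,\omega(v_A)\le\cE(f)\le\frac{9\alpha e}t+3\beta e\lesssim v_AJ\big(\alpha J+\sqrt{\alpha\beta}+\alpha\sqrt K\big).
\]
Letting $J\downarrow J_A$ proves the upper bound.

In the last range of exponents $\Theta\equiv1$, so $H=\alpha h_\pi^2+\sqrt{\alpha\beta}\,h_\pi$. Also $w\asymp\lambda$ by Corollary~\ref{cor:ident}. Under $\mathrm{BE}(0)$, the case $\beta=0$ of what we proved gives $\lambda\asymp h_\pi^2$. The remaining assertions follow.
\end{proof}

\begin{example}[Bounded domains]
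Let $\Omega$ be a bounded Lipschitz domain, let $V$ be bounded, and let $\frac12<p=q<1$. Put $k=2d(1-p)$. Then $c=0$ if $k>2$. If $k\le2$, then
\[
c(1,\beta)\asymp\beta^{\min\{1/2,\;1-k/2\}}\qquad(\beta\ge1),
\]
with constants now depending also on $\Omega$ and $V$. Indeed, the relative isoperimetric inequality $J_A\gtrsim v_A^{-1/d}$ gives $H\gtrsim\inf_{x\ge1}(x^{2-k}+\sqrt\beta\,x^{1-k})$, which yields the lower bound. An interface around a small ball of radius $\varepsilon$ gives $B\lesssim\varepsilon^{k-2}+\beta\varepsilon^k$. Let $\varepsilon\to0$ if $k>2$. Otherwise take $\varepsilon\asymp\beta^{-1/2}$ and combine with Theorem~\ref{thm:sqrt}.

Thus \eqref{eq:L} fails for $\frac12<p<1-\frac1d$, an interval that is nonempty for $d\ge3$. The threshold $1-\frac1d$ in the summary table of \citet{MZ} is therefore sharp. The larger ranges mentioned in their Sections~3.1 and~4.2 ($p\ge1-\frac2d$, and all $p$ when $d\le4$) have to be restricted accordingly.
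\end{example}

\subsection{The limit of strong reaction}

\begin{theorem}[Sharp-interface limit]\label{thm:sharp}
Let $q>0$, $p\ge1$ and $p+q\ge2$. Put $\psi(t)=\sqrt{t^{\gamma-2}U(t)}$ and $\sigma=\int_0^1\psi(t)\dd t$. For every target,
\[
\lim_{\beta/\alpha\to\infty}\frac{c(\alpha,\beta)}{\sqrt{\alpha\beta}}=2\sigma k_\pi,\qquad k_\pi:=\inf_A\frac{\pi^+(A)}{\chi(\pi(A))}.
\]
\end{theorem}

For $q=p$ one finds $\sigma=1/(p(2p-1))$. For the KL divergence, the limit is twice the logarithmic Cheeger constant $\inf_A\pi^+(A)/\big(\pi(A)\log\frac1{\pi(A)}\big)$.

\begin{proof}
\emph{Lower bound.} Fix $0<\delta<\min\{1,\sigma\}$. Let $s$ be balanced with mass $z$, and put $F(t)=\pi(s>t)$. We claim that
\begin{equation}\label{eq:claim}
X:=\int_0^\infty\psi(t)\chi(F(t))\dd t\ge(\sigma-\delta)\chi(z)-C_\delta\,\cU(s),
\end{equation}
with $C_\delta$ independent of $s$. Choose $\eta$ with $\int_\eta^{1-\eta}\psi\dd t\ge\sigma-\delta$. By \eqref{eq:level}, the claim holds whenever $\chi(y)\ge\chi(z)-L_\delta|y-z|$ for all $y\in[0,1]$, with $L_\delta$ independent of $z$. For $(p,q)\ne(1,1)$ this is true because $\chi$ is Lipschitz. For $p=q=1$ and $\Lambda:=\log(1/z)\le2/\delta$, it is true with $L_\delta=2/\delta$, because $\chi$ is concave with $\chi(0)=0$ and $\chi'\ge-1$.

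There remains the case $p=q=1$ and $\Lambda>2/\delta$, where $\psi(t)=|\log t|$ and $\sigma=1$. Markov's inequality gives $\log(1/F(t))\ge\Lambda+\log t$, so
\[
X\ge\Lambda\int_0^\infty|\log t|\,F\dd t-\int_0^\infty(\log t)^2F\dd t .
\]
Since $\int s\log s\dd\pi=0$, Fubini's theorem gives
\[
-\int_0^\infty(\log t)F\dd t=z,\qquad\int_0^\infty(\log t)^2F\dd t=\cU(s)+2z .
\]
Hence $X\ge z\Lambda-2z-\cU(s)\ge(1-\delta)\chi(z)-\cU(s)$. This proves \eqref{eq:claim}.

Let $\beta'=(1-\delta)\beta$. By Young's inequality, and by \eqref{eq:coarea} applied to $\int_0^s\psi\dd t$,
\[
\cG(s)\ge2\sqrt{\alpha\beta'}\int\psi(s)|\nabla s|\dd\pi+\delta\beta\,\cU(s)\ge2\sqrt{\alpha\beta'}\,k_\pi X+\delta\beta\,\cU(s).
\]
For large $\beta/\alpha$ we have $\delta\beta\ge2\sqrt{\alpha\beta'}\,k_\pi C_\delta$. Then \eqref{eq:claim} gives $c\ge2\sqrt{\alpha\beta'}\,k_\pi(\sigma-\delta)$. Let $\delta\to0$.

\emph{Upper bound.} Fix $A$ and $\delta>0$, and put $m(t)=\pi(\dist(\cdot,A)<t)$. This function is nondecreasing, and $m(0+)=\pi(A)$ because $\pi^+(A)<\infty$. Since $\int_0^\varepsilon m'\dd t\le m(\varepsilon)-m(0+)$, there are arbitrarily small $t_0>0$ at which $m$ is differentiable with $m'(t_0)\le\pi^+(A)+\delta$.

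Let $\Phi:\R\to[0,1]$ be Lipschitz and piecewise $C^1$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$. Put $e_\Phi=4\gamma^{-2}\Phi'^2+U(\Phi^{2/\gamma})$ and $\varepsilon=\sqrt{\alpha/\beta}$. We apply Lemma~\ref{lem:test} to $f_\varepsilon=\Phi((\dist(\cdot,A)-t_0)/\varepsilon)$. The distance function is $1$-Lipschitz, so
\[
\frac{\cG(f_\varepsilon^{2/\gamma})}{\sqrt{\alpha\beta}}\le\frac1\varepsilon\int e_\Phi\Big(\frac{t-t_0}\varepsilon\Big)\dd m(t)\longrightarrow m'(t_0)\int_\R e_\Phi\dd x .
\]
The convergence holds for step functions in place of $e_\Phi$, by differentiability of $m$ at $t_0$. It extends to $e_\Phi$, which is Riemann integrable and compactly supported. Moreover $f_\varepsilon\to\mathbf 1_{\{\dist(\cdot,A)<t_0\}}$ almost everywhere, so the factor $z^\gamma\D_q(s/z)$ in Lemma~\ref{lem:test} tends to $\chi(m(t_0))$.

Finally, let $\Phi$ solve $\Phi'=-\frac\gamma2\big(U(\Phi^{2/\gamma})+\delta\big)^{1/2}$ where $0<\Phi<1$. Then $\int e_\Phi\dd x\le2\int_0^1t^{\gamma/2-1}(U(t)+\delta)^{1/2}\dd t$. Letting $t_0\to0$ and then $\delta\to0$ gives $\limsup c/\sqrt{\alpha\beta}\le2\sigma\,\pi^+(A)/\chi(\pi(A))$.
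\end{proof}

\section{A special case: the KL divergence}\label{sec:KL}

In this section $p=q=1$. Then $\IW$ is the relative Fisher information, $\IS(r)=\Var_\rho(\log r)$, and $w$ is the LSI constant. Put
\[
w_\infty=\lim_{L\to\infty}\inf\big\{\IW(r)/\D_1(r):\ r\in\cR,\ \D_1(r)\ge L\big\}\in[w,\infty].
\]
Equivalently, $w_\infty$ is the supremum of all $\kappa$ for which a defective LSI $\kappa\D_1\le\IW+\text{const}$ holds.

\begin{theorem}[Birth--death Langevin dynamics in KL]\label{thm:KL}
For every target and all $\alpha>0$, $\beta\ge0$:
\begin{enumerate}
\item[(i)] $\alpha w\le c(\alpha,\beta)\le\alpha w+C\sqrt{\alpha\beta w}$, with a universal constant $C$;
\item[(ii)] $c(\alpha,\cdot)$ is nondecreasing, with limit $\alpha w_\infty$ at infinity;
\item[(iii)] the constant $c_n(\alpha,\beta)$ of the target $\pi^{\otimes n}$ tends to $\alpha w$ as $n\to\infty$.
\end{enumerate}
For a Gaussian target with covariance $\Sigma$, one has $c(\alpha,\beta)=2\alpha/\|\Sigma\|_{\mathrm{op}}$ for every $\beta$.
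\end{theorem}

The upper bounds come from the IMS localization formula \citep[see][]{Simon}, which we apply in the variable $\log r$. We shall meet probability densities with $\sqrt r\in\Lip$ that may vanish. These are limits of the normalized densities proportional to $(\sqrt r+\varepsilon)^2$, which lie in $\cR$, and $\D_1$, $\IW$, $\IS$ converge along this approximation.

\begin{lemma}[Localization]\label{lem:ims}
For $r\in\cR$ and $R\ge1$,
\[
c(\alpha,\beta)\,\D_1(r)\le\alpha(1+CR^{-2})\,\IW(r)+C\beta\min\{R^2,\,R\,\D_1(r)\}.
\]
\end{lemma}

\begin{proof}
Choose $\zeta\in C_c^\infty(-\frac34,\frac34)$ with $\zeta\ge0$ and $\sum_{j\in\mathbb Z}\zeta(x-j)^2=1$. Then $\zeta=1$ on $[-\frac14,\frac14]$. Put $\ell=\log r$, $\zeta_j=\zeta(\ell/R-j)$ and $m_j=\int\zeta_j^2r\dd\pi$. For the finitely many $j$ with $m_j>0$, let $r_j=\zeta_j^2r/m_j$.

By convexity, $\D_1(r)\le\sum_jm_j\D_1(r_j)$. Since $\sum_j\zeta_j\nabla\zeta_j=0$,
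\[
\sum_jm_j\IW(r_j)=\IW(r)+4\int r\sum_j|\nabla\zeta_j|^2\dd\pi\le(1+CR^{-2})\IW(r).
\]
A variance is at most the second moment about any constant. Hence
\[
\sum_jm_j\IS(r_j)\le\int r\sum_j\zeta_j^2\big(\ell-jR+\log\zeta_j^2\big)^2\dd\pi\le C\int r\min\{\ell^2,R^2\}\dd\pi .
\]
For the last step, note that the inner sum equals $\ell^2$ when $|\ell|\le R/4$, and that it always has at most two nonzero terms, each at most $CR^2$.

The last integral is at most $R^2$. It is also at most $CR\,\D_1(r)$, because $r\ell^2\le C\varphi_1(r)$ for $\ell\le2$ and $r\ell\le2\varphi_1(r)$ for $\ell\ge2$. Now apply \eqref{eq:L} to each $r_j$ and sum with the weights $m_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
(i) For $\beta\ge\alpha w$ this is Theorem~\ref{thm:sqrt}. For $0<\beta<\alpha w$, Lemma~\ref{lem:ims} gives $c\le\alpha w(1+CR^{-2})+C\beta R$, and we take $R=\sqrt{\alpha w/\beta}$.

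(ii) Monotonicity follows from $\IS\ge0$. In Lemma~\ref{lem:ims}, divide by $\D_1(r)$, let $\D_1(r)\to\infty$ along a sequence realizing $w_\infty$, and then let $R\to\infty$. This gives $c\le\alpha w_\infty$.

Suppose that $\sup_\beta c(\alpha,\beta)<\alpha\kappa$ for some $\kappa\in(0,w_\infty)$. Then there are $r_n\in\cR$ with $\alpha\IW(r_n)+n\IS(r_n)<\alpha\kappa\D_1(r_n)$. Since $\kappa<w_\infty$, the entropies $\D_1(r_n)$ are bounded. So the balanced densities $s_n=z_nr_n$ have masses $z_n=\exp(-\D_1(r_n))$ bounded away from $0$. As $\chi(z)\le1-z$, we have
\[
\IW(s_n)\le\kappa(1-z_n),\qquad\cU(s_n)=o(1-z_n).
\]
By Lemma~\ref{lem:round}, the functions $f_n=[3\sqrt{s_n}-1]$ satisfy
\[
\pi(f_n=0)=(1+o(1))(1-z_n),\qquad\tau(f_n)=o(1-z_n),\qquad\int|\nabla f_n|^2\dd\pi=O(1-z_n).
\]
Pass to a subsequence with $z_n\to z\in(0,1]$.

If $z=1$, the densities $(1-f_n)^2/\|1-f_n\|_2^2$ have bounded Fisher information and vanish outside sets whose measure tends to $0$. By \eqref{eq:jensen} their entropies tend to infinity. Then $w_\infty=0$, a contradiction.

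If $z<1$, Rellich's theorem gives a subsequence of $f_n$ converging almost everywhere to some $f\in H^1_{\mathrm{loc}}(\Omega)$. The limit takes only the values $0$ and $1$, and $\int f\dd\pi=z\in(0,1)$. This is impossible, because $\Omega$ is connected.

(iii) The LSI constant is invariant under tensorization \citep{Gross}, so $c_n\ge\alpha w$. Lemma~\ref{lem:ims} applied to $r^{\otimes n}$ gives
\[
c_n\D_1(r)\le\alpha(1+CR^{-2})\IW(r)+C\beta R^2/n .
\]
Let $n\to\infty$, then let $R\to\infty$, and optimize over $r$.

For a Gaussian target $w=2/\|\Sigma\|_{\mathrm{op}}$ \citep{Gross}. Translates of $\pi$ along a top eigenvector of $\Sigma$ give equality in the LSI and have arbitrarily large entropy. Truncating their densities from above and below shows that $w_\infty=w$. So $c=\alpha w$ by (ii).
\end{proof}

\section{Small exponents and positive measures}\label{sec:rest}

For $p+q\le1$ the roles of the two mechanisms are reversed. The lower bound below is an off-diagonal version of the estimate in \citet[Section~4.1]{MZ}, whose constant is better when $q=p$.

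\begin{proposition}[The range $p+q\le1$]\label{prop:small}
Let $p,q>0$ and $p+q\le1$. Every target satisfies $c(\alpha,\beta)\ge q\beta/(1-p)$. If $d\ge3$, then $c(\alpha,\beta)\le\beta/(1-p)$ for all $\alpha$.
\end{proposition}

\begin{proof}
With $I_a=\int r^a\dd\pi$ and $\gamma=p+q-1\le0$, we have
\[
\IS(r)=\frac{I_\gamma-I_pI_q}{(1-p)(1-q)},\qquad\D_q(r)=\frac{1-I_q}{q(1-q)} .
\]
Jensen's inequality gives $I_\gamma\ge1\ge I_p$, and the lower bound follows.

For the upper bound, fix $b\in(0,1)$ and a point of $\Omega$. Let $r_\varepsilon$ equal $M_\varepsilon$ on the ball of radius $\varepsilon$ about this point and $b$ outside the ball of radius $2\varepsilon$, with $\log r_\varepsilon$ affine in the radius in between. The condition $\int r_\varepsilon\dd\pi=1$ fixes $M_\varepsilon$, and $1<M_\varepsilon=O(\varepsilon^{-d})$. Then $\IW(r_\varepsilon)=O(\varepsilon^{d-2}\log^2\varepsilon)\to0$, and $I_a\to b^a$ for every $a<1$. Hence
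\[
c\le\frac{\beta q\,b^\gamma(1-b)}{(1-p)(1-b^q)} .
\]
Let $b\to1$.
\end{proof}

We return to $p+q>1$. On positive measures, \citet{MZ} showed for $q=p$ that no global inequality holds, and \citet{KV20} obtained one on bounded domains under a lower bound on the mass and an upper bound on the entropy. Our method characterizes the targets for which the mass bound alone suffices. Let $B_0$ be the interface constant for the gauge $\omega(v)=v$.

\begin{proposition}[HK inequality away from zero mass]
Let $p,q>0$, $p+q>1$ and $\alpha,\beta>0$. Let $c_{\mathrm{HK}}$ be the largest constant such that $\cG(s)\ge c_{\mathrm{HK}}\D_q(s)$ for all $s\in\Lip$ with $\inf s>0$ and $\int s\dd\pi\ge\frac13$. Then $c_{\mathrm{HK}}\asymp\min\{\beta,B_0(\alpha,\beta)\}$. In particular, $c_{\mathrm{HK}}>0$ if and only if $\lambda>0$.
\end{proposition}

\begin{proof}
The choice $s\equiv2$ gives $c_{\mathrm{HK}}\lesssim\beta$. Let $f$ be an interface with $v(f)=\pi(f=1)$. The density $(1-(1-\varepsilon)f)^{2/\gamma}$ has mass at least $\frac13$. Letting $\varepsilon\to0$ gives $c_{\mathrm{HK}}\,v(f)/q\lesssim\cE(f)$, so $c_{\mathrm{HK}}\lesssim B_0$.

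Conversely, let $s$ be admissible, take $f$ from Lemma~\ref{lem:round}, and put $b=\pi(f=0)$. By Lemma~\ref{lem:point}(d),
\[
\D_q(s)\lesssim b+\cU(s),\qquad\tfrac13\le\int s\dd\pi\lesssim\pi(f=1)+\cU(s).
\]
Let $\varepsilon=\varepsilon(p,q)$ be small. If $\cU(s)\ge\varepsilon b$, then $\beta\D_q(s)\lesssim\cG(s)$. Otherwise $\pi(f=1)\gtrsim1$, so $v(f)\gtrsim b>0$ with a constant independent of $\varepsilon$, while $\tau(f)\le C\varepsilon b$. Thus $f$ is an interface, and $B_0\D_q(s)\lesssim B_0v(f)\le\cE(f)\lesssim\cG(s)$.

The last assertion follows from Theorems~\ref{thm:main} and~\ref{thm:sqrt} and Corollary~\ref{cor:ident}, applied with $p=q=2$.
\end{proof}

\appendix
\section{Proof of the pointwise estimates}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
We use two facts, both immediate from the formula for $\varphi_a'$. First, on each compact subset of $(0,\infty)$, the functions $U(s)$, $\varphi_q(s)$ and $(s^{\gamma/2}-1)^2$ are all comparable to $(s-1)^2$. Second, for $|s-1|\ge\eta$ and $a\in\{p,q\}$ we have $\max\{1,s^{a-1}\}\le C_\eta|\varphi_a'(s)|$. Consequently
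\begin{equation}\label{eq:away}
s+s^\gamma+s|\varphi_q'(s)|\le C_\eta U(s)\qquad\text{for }|s-1|\ge\eta .
\end{equation}

(a) Use the first fact near $1$, and \eqref{eq:away} elsewhere.

(b) If $|s-1|<\eta$, then $s>t$, and the function $s-s\varphi_q'(s)-1$ has a double zero at $1$. If $|s-1|\ge\eta$, use \eqref{eq:away} and $\mathbf 1_{\{s>t\}}\le s/\eta$.

(c) For $s\le2$, use the first fact together with $\varphi_q(0)=1/q$ and $\Theta\ge1$. For $2\le s\le1/u$,
\[
\Theta(u)(s^{\gamma/2}-1)^2\gtrsim s^\gamma\Theta(1/s)=s^{\gamma+1}\omega(1/s)\ge s^{\max\{\gamma,q,1\}} .
\]
If $q\ne1$, this dominates $\varphi_q(s)\lesssim s^{\max\{q,1\}}$. If $q=1$ and $p>1$, it dominates $\varphi_1(s)\le s\log s$, because $\gamma=p>1$. If $q=1$ and $p\le1$, then $s^{\gamma+1}\omega(1/s)=s(1+p\log s)$, which again dominates $\varphi_1(s)$.

(d) The first bound is contained in \eqref{eq:away}. The second follows from the first fact on $[\eta,2]$. For $s\ge2$ it follows from $\varphi_q(s)\le s\varphi_q'(s)$ and \eqref{eq:away}.
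\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alt and Caffarelli(1981)]{AC}
H.~W. Alt and L.~A. Caffarelli. Existence and regularity for a minimum problem with free boundary. \emph{J. Reine Angew. Math.}, 325:105--144, 1981.

\bibitem[Barthe and Roberto(2003)]{BR}
F.~Barthe and C.~Roberto. Sobolev inequalities for probability measures on the real line. \emph{Studia Math.}, 159:481--497, 2003.

\bibitem[Bobkov and Houdr\'e(1997)]{BH}
S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25:184--205, 1997.

\bibitem[Carrillo et~al.(2024)]{CCHHW}
J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei. Fisher--Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.

\bibitem[Crucinio and Pathiraja(2026)]{CP}
F.~R. Crucinio and S.~Pathiraja. Preservation of log-concavity and convergence of Wasserstein--Fisher--Rao gradient flows. arXiv:2609.18118, 2026.

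\bibitem[Dolbeault et~al.(2008)]{DGGW}
J.~Dolbeault, I.~Gentil, A.~Guillin, and F.-Y. Wang. $L^q$-functional inequalities and weighted porous media equations. \emph{Potential Anal.}, 28:35--59, 2008.

\bibitem[Eberle and L\"orler(2024)]{EL}
A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.

\bibitem[Gross(1975)]{Gross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem[Jordan et~al.(1998)]{JKO}
R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem[Kondratyev and Vorotnikov(2019)]{KV19}
S.~Kondratyev and D.~Vorotnikov. Spherical Hellinger--Kantorovich gradient flows. \emph{SIAM J. Math. Anal.}, 51:2053--2084, 2019.

\bibitem[Kondratyev and Vorotnikov(2020)]{KV20}
S.~Kondratyev and D.~Vorotnikov. Convex Sobolev inequalities related to unbalanced optimal transport. \emph{J. Differential Equations}, 268:3705--3724, 2020.

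\bibitem[Ledoux(2004)]{Ledoux}
M.~Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. In \emph{Surveys in Differential Geometry IX}, pages 219--240. International Press, 2004.

\bibitem[Lu et~al.(2019)]{LLN}
Y.~Lu, J.~Lu, and J.~Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

\bibitem[Lu et~al.(2023)]{LSW}
Y.~Lu, D.~Slep\v{c}ev, and L.~Wang. Birth--death dynamics for sampling: global convergence, approximations and their asymptotics. \emph{Nonlinearity}, 36:5731, 2023.

\bibitem[Maz'ya(2011)]{Mazya}
V.~Maz'ya. \emph{Sobolev Spaces}. Springer, second edition, 2011.

\bibitem[Mielke and Zhu(2025)]{MZ}
A.~Mielke and J.-J. Zhu. Hellinger--Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.

\bibitem[Modica(1987)]{Modica}
L.~Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.}, 98:123--142, 1987.

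\bibitem[Otto(2001)]{Otto}
F.~Otto. The geometry of dissipative evolution equations: the porous medium equation. \emph{Comm. Partial Differential Equations}, 26:101--174, 2001.

\bibitem[Simon(1983)]{Simon}
B.~Simon. Semiclassical analysis of low lying eigenvalues. I. \emph{Ann. Inst. H. Poincar\'e Sect. A}, 38:295--308, 1983.

\bibitem[Wang(2014)]{Wang}
F.-Y. Wang. \emph{Analysis for Diffusion Processes on Riemannian Manifolds}. World Scientific, 2014.

\end{thebibliography}
\end{document}
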